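# BEYOND TWO-POINT PRIORS: MINIMAX ESTIMATION OF A BOUNDED ENDPOINT PARAMETER UNDER CONVEX LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what replaces the two-point least favourable prior on a long interval $[a,b]$ when the parameter is an endpoint of the support. If the density jumps at this endpoint and is otherwise regular, and the loss is smooth and strongly convex, then the support of a least favourable prior has either two points or positive Lebesgue measure. For the square and Linex losses and a class of truncation families, including uniform and shifted exponential samples, the minimax problem is solved on every interval. The two-point prior is then least favourable exactly up to a critical length. Beyond it the prior consists of two atoms and a density, and the estimator is given by a scalar differential equation.

2020 *Mathematics Subject Classification*: Primary 62C20; Secondary 62C10, 62F30.

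*Key words and phrases*: minimax estimator, least favourable prior, bounded parameter, truncation family, Linex loss.

**1. Introduction.** On a sufficiently short interval, a prior on the two endpoints is least favourable in many estimation problems. This was shown for the normal mean by Casella and Strawderman [4], for regular families and the square loss by DasGupta [6], and for smooth convex losses by Boratyńska [3]. For the absolute error loss it can fail (Eichenauer-Herrmann and Ickstadt [9]). A survey is given by van Eeden [7].

On longer intervals the familiar picture is a prior with more and more atoms. If the risk of the minimax estimator is analytic and not constant, the least favourable prior has finite support (Ghosh [10]). For the normal mean, two points are followed by three [4]. For still longer intervals one relies on asymptotics (Bickel [2]) or on computation (see Montiel Olea and Zubova [11]).

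The one example worked out in [3] is of a different kind. It is a sample of size $n$ from $U(0,\theta)$ under the Linex loss, so the density jumps at $\theta$. The condition obtained there is sufficient, and it admits lengths of order $n^{-2}$. Two-point priors for exponential and uniform models were studied earlier by Eichenauer [8], Chen and Eichenauer [5] and Berry [1]. We know these three papers only at second hand, and we claim no novelty for the two-point regime in these models under the square loss.

We ask what comes after two points in such models. Theorem 2 shows that it is never three points, or any other discrete prior. Theorem 3 gives the minimax estimator and the least favourable prior on every interval, for the square and Linex losses and for truncation families satisfying two concavity conditions. Theorem 4 gives the exact critical length in that setting; in the example of [3] it has order $n^{-1}$. We know of no earlier solution of these problems for intervals of arbitrary length.

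Let $\Theta=[a,b]$ and $m=b-a>0$. The observation $X$ has density $f(x,\theta)$ with respect to a $\sigma$-finite measure $\mu$. Estimators take values in $\Theta$, the risk is $R(\theta,\delta)=E_\theta L(\theta,\delta(X))$, and the minimax risk is denoted by $v^*$. Variables written as subscripts of functions denote partial derivatives. We assume the following about the loss; all the losses of [3] qualify.

**L1.** $L(\theta,d)$ is of class $C^2$ on $\Theta^2$, $L(\theta,\theta)=L_d(\theta,\theta)=0$, and $0<\lambda\le L_{dd}\le\Lambda$.

The sample space is the disjoint union of a set $\mathcal X_0$ and a set $(a,b]\times\mathcal Y$ with points $(t,y)$. One should think of $t$ as the largest observation and of $\mathcal X_0$ as the event that it does not exceed $a$.

**F1.** On $\mathcal X_0$ the density is positive and of class $C^2$ in $\theta$, and $f$, $|f_\theta|$, $|f_{\theta\theta}|$ are bounded by an integrable function of $x$.

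**F2.** On $(a,b]\times\mathcal Y$ we have $\mu=dt\,\rho(dy)$ with $\rho\ne0$, and $f=p(t,y,\theta)\mathbf 1\{t\le\theta\}$. For every $y$ the function $p$ is positive and of class $C^2$ on $\Delta=\{(t,\theta):a\le t\le\theta\le b\}$.

**F3.** $\int Kp^*\,d\rho<\infty$, where $p^*(y)=\max_\Delta p$ and $K(y)=1+\max_\Delta(|p_t|+|p_\theta|+|p_{\theta\theta}|)/p$.

These conditions hold for i.i.d. samples $X_i=\theta-\xi_i$ with exponential, half-normal or half-Cauchy $\xi_i$. They also hold for $X_i=\theta\xi_i$ if $a>0$ and $\xi_i$ has a positive $C^2$ density on $[0,1]$. A lower endpoint is handled by a change of sign.

The following facts are classical (Wald [13]).

THEOREM 1. *Under* **L1** *and* **F1**–**F3** *a minimax estimator and a least favourable prior exist. Every minimax estimator is Bayes for every least favourable prior $\Pi$, and its risk equals $v^*$ on $\operatorname{supp}\Pi$. Conversely, if the risk of a Bayes estimator is maximal at all points of the support of the prior, then the estimator is minimax and the prior is least favourable.*

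In our setting the saddle point is provided by Sion's theorem [12]. The estimators form a weakly compact convex subset of $L^2$ of a finite measure equivalent to $\mu$, and the average risk is convex and lower semicontinuous in the estimator. It is affine and weakly continuous in the prior, since risk functions are continuous (Lemma 1 below). As $P_a\ll P_b$, we have $v^*>0$, so a least favourable prior is never a point mass.

For the explicit solution we use two more special assumptions.

**L2.** $L(\theta,d)=k(d-\theta)$, where $k(z)=(e^{\beta z}-\beta z-1)/\beta^2$ for a real $\beta\ne0$, or $k(z)=z^2/2$ for $\beta=0$.

**F4.** There is a sufficient statistic $T\le\theta$ with $P_\theta(T\le t)=G(t)/G(\theta)$ for $t\le\theta$. On $\Theta$ the function $G$ is positive and of class $C^3$, $g=G'>0$, and both $\ln g$ and $G/g$ are concave.

Examples are $G(t)=t^n$ and $G(t)=e^{nt}$. Under **F4** the statistic $\max(T,a)$ is sufficient, and we take it as the observation. Thus $\mathcal X_0=\{a\}$, and **F1**–**F3** hold with $\mathcal Y$ a single point. We write $dG$ for the measure with mass $G(a)$ at $a$ and density $g$ on $(a,b]$.

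Put $\sigma=G/g$, $\gamma=g'/g$ and $\kappa=\sigma'=1-\gamma\sigma$. Then $-\gamma'\sigma^2=\sigma\sigma''+\kappa(1-\kappa)$, so **F4** gives

$$0\le-\gamma'\sigma^2\le\kappa(1-\kappa),\qquad 0\le\kappa\le1. \tag{1.1}$$

The function $k$ satisfies

$$k'(z)=z+\beta k(z),\qquad k''=1+\beta k'>0,\qquad kk''\le k'^2, \tag{1.2}$$

$$k(x+y)=k(x)+k(y)+k'(x)k'(y),\qquad k'(x+y)=k'(y)+k'(x)k''(y). \tag{1.3}$$

For a given number $v>0$ we set

$$D(t,u)=2k'(u)-(\gamma(t)+\beta)(k(u)-v)-\sigma(t).$$

**2. Main results**

THEOREM 2. *Assume* **L1** *and* **F1**–**F3**. *Let $\Pi$ be least favourable and let $b'=\max\operatorname{supp}\Pi$. Then $\Pi$ is absolutely continuous on $(a,b')$, with a density that is bounded on $(a,t_1)$ for every $t_1<b'$. Hence its support is either $\{a,b'\}$ or a set of positive Lebesgue measure.*

THEOREM 3. *Assume* **L2** *and* **F4**. *The minimax estimator $\delta$ is unique up to null sets. The least favourable prior $\Pi$ is unique, it has atoms at $a$ and $b$, and*

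$$\operatorname{supp}\Pi=[a,s]\cup\{b\}\quad\text{for some } s\in[a,b).$$

*Write $\Pi(d\theta)\propto G(\theta)\nu(d\theta)$ with $\nu\{b\}=1$, and let $z_0\in(0,m)$ be the root of $G(b)k(z_0)=G(a)k(z_0-m)$.*

(i) *If*

$$k(m)\le k(z_0)+\sigma(a)k'(z_0), \tag{2.1}$$

*then $s=a$, $\delta(a)=a+z_0$ and $\delta(t)=b$ for $t>a$. Moreover $v^*=k(z_0)$ and $\nu\{a\}=-k'(z_0-m)/k'(z_0)$.*

(ii) *If* (2.1) *fails, then $s>a$, $v^*=k(z)$ and*

$$\delta(t)=\begin{cases}a+z&\text{if } t=a,\\ t+u(t)&\text{if } a<t\le s,\\ b&\text{if } t>s.\end{cases} \tag{2.2}$$

*Here $(z,s,u)$ is the only triple such that $z>0$, $a<s<b$, $u\in C^1[a,s]$ is positive, $1+u'>0$ on $[a,s)$, and, with $v=k(z)$ and $w=b-s$,*

$$k'(u)(1+u')=D(t,u), \tag{2.3}$$

$$k(u(a))=v+\sigma(a)k'(z),\qquad u(s)=w, \tag{2.4}$$

$$G(s)[v+k(-w)]+g(s)k'(-w)[k(w)-v]=vG(b). \tag{2.5}$$

*The prior is given by*

$$\nu(t,b]=N(t)=\exp\int_t^s\frac{1+u'}{k'(u)}\quad(a\le t\le s),\qquad \nu\{a\}=-N(a)\frac{k'(z-u(a))}{k'(z)}. \tag{2.6}$$

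*In both cases the risk equals $v^*$ on $[a,s]\cup\{b\}$ and is smaller on $(s,b)$.*

THEOREM 4. *Fix $a$, assume* **L2**, *and let* **F4** *hold for every $b>a$. The system*

$$k(M)=k(z)+\sigma(a)k'(z),\qquad G(a+M)k(z)=G(a)k(z-M) \tag{2.7}$$

*has exactly one solution with $0<z<M$. A two-point prior is least favourable on $[a,a+m]$ if and only if $m\le M$.*

The first two lemmas lead to Theorem 2. The idea is that prior mass at $t$ leaves the posterior as soon as the largest observation passes $t$. The Bayes estimate then moves away from $t$, and the risk bends upwards. An atom would produce a convex corner, which cannot be a maximum. Below, $C$ denotes constants not depending on $t,t',y$.

LEMMA 1. *Under* **L1** *and* **F1**–**F3**, *every estimator satisfies*

$$R(\theta,\delta)=\int_a^\theta H(t)\,dt+S(\theta),\qquad H(t)=\int L(t,\delta(t,y))\,p(t,y,t)\,\rho(dy),$$

*where $H$ is bounded and $S$ has a Lipschitz derivative.*

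*Proof.* By **F1**, the contribution $R_0(\theta)$ of $\mathcal X_0$ to the risk has a Lipschitz derivative. Put $q(t,y,\theta)=L(\theta,\delta(t,y))p(t,y,\theta)$. Writing $q(t,y,\theta)=q(t,y,t)+\int_t^\theta q_\theta(t,y,\tau)\,d\tau$ and using Fubini's theorem, we get the decomposition with

$$S'(\theta)=R_0'(\theta)+\int_a^\theta\!\!\int q_\theta(t,y,\theta)\,\rho(dy)\,dt.$$

Since $q$, $|q_\theta|$ and $|q_{\theta\theta}|$ are at most $CKp^*$, the assertion follows from **F3**. ∎

LEMMA 2. *In the setting of Theorem* 2, *let $\delta(t,y)$ minimize the posterior loss for $t<b'$, and let $a<t_1<b'$. There is $c_1>0$ such that*

$$H(t')-H(t)\ge c_1\Pi[t,t')-C(t'-t)\qquad\text{for } a<t<t'\le t_1.$$

*Proof.* Fix $y$ and put

$$p_*=\min_\Delta p,\qquad \omega=\frac{\lambda p_*}{\Lambda p^*},\qquad I=\int(\theta-t_1)^+\,\Pi(d\theta)>0.$$

For $\tau\in[t,t']$ let $d(\tau)\in[t',b]$ be the zero of the increasing function

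$$F(\tau,d)=\int_{[t',b]}L_d(\theta,d)\,p(\tau,y,\theta)\,\Pi(d\theta).$$

Then $d(t')=\delta(t',y)$. Write $d^\circ=d(t)$. Implicit differentiation gives $|d'(\tau)|\le\Lambda mK/\lambda$, and therefore

$$|L(t',\delta(t',y))p(t',y,t')-L(t,d^\circ)p(t,y,t)|\le CKp^*(t'-t). \tag{2.8}$$

From $F(t,t')\le-\lambda p_*I$ and $F_d\le\Lambda p^*$ we get $d^\circ-t'\ge\omega I$.

The estimate $\delta(t,y)\ge t$ is the zero of

$$d\mapsto F(t,d)+\int_{[t,t')}L_d(\theta,d)\,p(t,y,\theta)\,\Pi(d\theta).$$

This function increases with derivative at most $\Lambda p^*$, and its value at $d^\circ$ is at least $\lambda p_*\omega I\,\Pi[t,t')$. Hence $d^\circ-\delta(t,y)\ge\omega^2I\,\Pi[t,t')$. Since $L_d(t,d)\ge\lambda(d-t)$ for $d\ge t$,

$$L(t,d^\circ)-L(t,\delta(t,y))\ge\tfrac\lambda2(d^\circ-\delta(t,y))(d^\circ-t)\ge\tfrac\lambda2\omega^3I^2\,\Pi[t,t').$$

Multiply by $p(t,y,t)\ge p_*$, use (2.8), and integrate over $y$. This gives the lemma with $c_1=\frac\lambda2I^2\int\omega^3p_*\,d\rho$. ∎

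*Proof of Theorem 2.* By Theorem 1, a minimax estimator has the form required in Lemma 2 after a change on a null set. Its risk is a primitive of $R_1=H+S'$, and on $(a,t_1)$ we have

$$R_1(t')-R_1(t)\ge c_1\Pi[t,t')-C(t'-t).$$

In particular $R_1$ has one-sided limits, which are the one-sided derivatives of the risk.

Let $t\le t'$ be points of $\operatorname{supp}\Pi\cap(a,t_1)$. The risk is maximal at both, so $R_1(t-)\ge0\ge R_1(t'+)$. It follows that $c_1\Pi[t,t']\le C(t'-t)$. Every closed subinterval of $(a,t_1)$ with positive mass can be shrunk, without loss of mass, to one whose endpoints lie in the support. So the bound holds for all closed subintervals. ∎

For the rest of this section we assume **L2** and **F4**. Given an estimator $\delta$ and a number $v>0$, put $u(\theta)=\delta(\theta)-\theta$ for $\theta>a$, and

$$\Phi(\theta)=G(\theta)[R(\theta,\delta)-v]=\int_{[a,\theta]}[k(\delta(t)-\theta)-v]\,dG(t),$$

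$$W(\theta)=\int_{[a,\theta]}k'(\delta(t)-\theta)\,dG(t).$$

Both functions are Lipschitz. By (1.2), almost everywhere and at all continuity points of $\delta$ in $(a,b)$,

$$\Phi'=g\,[k(u)-v]-W,\qquad W'=g\,k'(u)-G-\beta W. \tag{2.9}$$

On an interval where $\delta$ is of class $C^1$ we can eliminate $W$:

$$(e^{\beta\theta}\Phi')'=e^{\beta\theta}g\,[k'(u)\delta'-D(\theta,u)]. \tag{2.10}$$

LEMMA 3. *Let $u>0$ be a number such that*

$$k(u)-v\le\sigma(t)k'(u). \tag{2.11}$$

*If $D(t,u)\le0$, then $D_t(t,u)-D_u(t,u)<0$.*

*Proof.* Put $\xi=k'(u)/\sigma$, $\zeta=(k(u)-v)/\sigma^2$ and $\eta=\beta\sigma$. Then $\xi>0$, $\zeta\le\xi$ and $1+\eta\xi=k''(u)>0$. By (1.1),

$$D_t-D_u=-\gamma'\sigma^2\zeta+(1-\kappa-\eta)\xi-2-\kappa\le(1-\kappa^2-\eta)\xi-2-\kappa.$$

If $1-\kappa+\eta\ge0$, then

$$0\ge D/\sigma=2\xi-(1-\kappa+\eta)\zeta-1\ge(1+\kappa-\eta)\xi-1,$$

so $(1-\kappa^2-\eta)\xi\le1$. Otherwise $1-\kappa<-\eta$, and

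$$(1-\kappa^2-\eta)\xi\le(2+\kappa)(-\eta\xi)<2+\kappa.\qquad∎$$

LEMMA 4. *Let $a\le t_0<t_1\le d\le b$. Suppose that $\delta$ is nondecreasing on $[a,t_1)$ and equals $d$ on $(t_0,t_1)$. If $\Phi(t_0)=\Phi(t_1)=0$ and $\Phi'(t_0+)\le0$, then $\Phi<0$ on $(t_0,t_1)$ and $\Phi'(t_1-)>0$.*

*Proof.* By (2.9) and the monotonicity of $\delta$,

$$g(t_0)[k(d-t_0)-v]\le W(t_0)\le G(t_0)k'(d-t_0).$$

Thus (2.11) holds at $(t_0,d-t_0)$. By (1.2) the ratio $(k(u)-v)/k'(u)$ increases in $u>0$, and by (1.1) the function $\sigma$ is nondecreasing. Hence (2.11) holds at $(\theta,d-\theta)$ for all $\theta\in[t_0,t_1)$.

By Lemma 3, the function $\theta\mapsto D(\theta,d-\theta)$ has a negative derivative wherever it is nonpositive. So it is first positive and then negative, where either part may be absent. By (2.10), $e^{\beta\theta}\Phi'$ is first strictly decreasing and then strictly increasing.

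This last function starts from a nonpositive value, and it takes both signs because $\int_{t_0}^{t_1}\Phi'=0$. It is therefore negative up to some interior point, and positive and increasing after that point. Both assertions follow. ∎

LEMMA 5. *The support of every least favourable prior has the form $[a,s]\cup\{b\}$ with $a\le s<b$. On $(a,s)$ a minimax estimator has a $C^1$ version, which satisfies* (2.3) *with $v=v^*$.*

*Proof.* Let $\Pi$ be least favourable, $\nu\propto\Pi/G$ and $b'=\max\operatorname{supp}\Pi$. Let $\delta$ be minimax and take $v=v^*$. Then $\Phi\le0$, with equality on the support. We may assume that for all $t\in[a,b')$,

$$\int_{[t,b]}k'(\delta(t)-\theta)\,\nu(d\theta)=0. \tag{2.12}$$

Hence on $[a,b')$ the estimator is nondecreasing, satisfies $t<\delta(t)\le b'$, and is constant on intervals of zero prior mass. By Theorem 2 it is continuous on $(a,b')$, so $\Phi$ and $W$ are of class $C^1$ there.

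*The support contains $a$.* If its least point were $a'>a$, then $\delta$ would equal some $d>a'$ on $[a,a']$. This would give $R(a,\delta)=k(d-a)>k(d-a')=v$.

*Every gap ends at $b$.* Let $(t_0,t_1)$ have zero mass and endpoints in the support. The constant value of $\delta$ on it is at least $t_1$, so Lemma 4 gives $\Phi'(t_1-)>0$. This excludes $t_1<b'$, since then $\Phi'(t_1)=0$. Thus $t_1=b'$ and $\delta=b'$ on the gap.

By (2.9), $\Phi'\ge-vg-W$ almost everywhere. The right-hand side is continuous, and at $b'$ it equals $\Phi'(b'-)>0$. If $b'<b$, then $\Phi$ would be positive just to the right of $b'$. Hence $t_1=b$.

*The differential equation.* Suppose that the support contains $[a,s]$ with $s>a$. On $(a,s)$ we have $k(u)=v+W/g$ by (2.9), and $u>0$. So $u$ is of class $C^1$, and (2.10) gives (2.3).

*There is a gap.* Otherwise (2.3) holds on $(a,b')$ and $u(\theta)\to0$ as $\theta\uparrow b'$. Since $D(\theta,u)=k'(u)\delta'\ge0$, we get $D(b',0)\ge0$. The function $D(\theta,0)=(\gamma+\beta)v-\sigma$ is nonincreasing, so it is nonnegative on $[a,b']$. As $k(u)/k'(u)\to0$, for $\theta$ close to $b'$ we obtain

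$$\frac{d}{d\theta}k(u)=D(\theta,0)+k'(u)-(\gamma+\beta)k(u)>0.$$

This is impossible, because $k(u)$ is positive and tends to $0$. ∎

*Proof of Theorem 3.* By Lemma 5 a least favourable prior has an atom at $b$. Its Bayes estimator is therefore unique up to null sets, and so is the minimax estimator.

Suppose that $s=a$. Then $\delta=b$ on $(a,b]$, and equality of the risks at $a$ and $b$ gives $\delta(a)=a+z_0$. By (2.9), the necessary condition $\Phi'(a+)\le0$ is (2.1).

Conversely, assume (2.1). The estimator in (i) satisfies (2.12) for the stated $\nu$, so it is Bayes. Lemma 4 with $v=k(z_0)$ shows that its risk is maximal at $a$ and $b$ and nowhere else. By Theorem 1 it is minimax, and every least favourable prior is supported by $\{a,b\}$. The weights are determined by (2.12) at $t=a$. This proves (i).

Now let (2.1) fail, so that $s>a$. Put $z=\delta(a)-a>0$ and $v=v^*$. The function $u$ has positive limits at $a$ and $s$, so by (2.3) it extends to a positive $C^1$ function on $[a,s]$. The equalities $\Phi(a)=0$, $\Phi'(a+)=0$ and $\delta(s)=b$ give $v=k(z)$ and (2.4).

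Apply (1.3) to $\delta(t)-b=(\delta(t)-s)-w$. Together with $\Phi(s)=0$ this gives

$$\Phi(b)=G(s)[v+k(-w)]+k'(-w)W(s)-vG(b).$$

Since $\Phi'(s)=0$, we have $W(s)=g(s)[k(w)-v]$. Thus (2.5) is the equality $\Phi(b)=0$.

On $[a,s]$ we have $g[k(u)-v]=W\le Gk'(u)$, which is (2.11). Suppose that $1+u'(t)=0$ for some $t<s$. Then the nonnegative function $D(t,u(t))$ vanishes at $t$, and its derivative there is $D_t-D_u<0$ by Lemma 3. This is impossible, so $1+u'>0$ on $[a,s)$.

To find the prior, put

$$N(t)=\nu(t,b],\qquad J(t)=\int_{(t,b]}k'(t+u(t)-\theta)\,\nu(d\theta).$$

By Theorem 2 these functions are Lipschitz on $[a,s]$, and by (1.2),

$$J'=k'(u)N'+(1+u')(N+\beta J)\quad\text{a.e.} \tag{2.13}$$

By (2.12), $J=0$. Since $N(s)=1$, this gives the formula for $N$ in (2.6). By (1.3), equation (2.12) at $t=a$ reads

$$\nu\{a\}k'(z)+N(a)k'(z-u(a))+J(a)k''(z-u(a))=0. \tag{2.14}$$

This gives $\nu\{a\}$, which is positive because $u(a)>z$ by (2.4). The minimax estimator determines $(z,s,u)$, so the prior is unique.

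It remains to show that any triple with the properties listed in (ii) yields the minimax estimator. Define $\delta$ by (2.2), and define a positive measure $\nu$ on $[a,s]\cup\{b\}$ by (2.6). Then $J(s)=0$, and (2.13) becomes $J'=\beta(1+u')J$, so $J=0$. Equation (2.14) holds as well. Thus (2.12) holds for all $t<b$, and $\delta$ is Bayes.

Next, $\Phi(a)=\Phi'(a+)=0$, so (2.3) and (2.10) give $\Phi=0$ on $[a,s]$. Equation (2.5) gives $\Phi(b)=0$, and Lemma 4 gives $\Phi<0$ on $(s,b)$. By Theorem 1, $\delta$ is minimax. ∎

*Proof of Theorem 4.* Put $\sigma_0=\sigma(a)$. The equation

$$k(m)=k(z)+\sigma_0k'(z) \tag{2.15}$$

defines an increasing bijection $z\mapsto m$ of $(0,\infty)$, and $r=m-z>0$. Condition (2.1) says that $z\le z_0$, which is equivalent to

$$Q(z)=\frac{G(a)\,k(-r)}{G(a+m)\,k(z)}\ge1.$$

By (1.2) and (1.3), equation (2.15) can be written in either of the forms

$$k(r)=k'(z)(\sigma_0-k'(r)),\qquad k(r)k''(z)=k'(z)(\sigma_0-r).$$

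In particular $r<\sigma_0$, so $Q\to0$ as $z\to\infty$. As $z\to0$ we have $m^2\sim2\sigma_0z$, so $Q\to\infty$. It therefore suffices to show that $Q'<0$ wherever $Q=1$.

Differentiating (2.15) and using (1.3), we find

$$\frac{dr}{dz}=\frac{k''(z)k(r)}{k'(z)k'(m)}<\frac{k''(z)k(r)}{k'(z)k'(r)}.$$

Since $G$ increases and $-k'(-r)=e^{-\beta r}k'(r)$, it follows that

$$(\ln Q)'<\frac{k'(z)}{k(z)}(AB-1),$$

where

$$A=\frac{k(z)k''(z)}{k'(z)^2},\qquad B=\frac{e^{-\beta r}k(r)}{k(-r)}=\frac{\int_0^1xe^{-\beta rx}\,dx}{\int_0^1(1-x)e^{-\beta rx}\,dx}.$$

The quantity $B$ is an increasing function of $-\beta r$ and equals $1$ at $0$. For $\beta\ge0$ we thus have $B\le1$, and $A\le1$ by (1.2), which settles this case.

For $\beta<0$ we rescale $\theta$ so that $\beta=-1$; this preserves **F4**. Then

$$A=\frac{\sum_{j\ge2}(j-1)z^j/j!}{\sum_{j\ge2}(2^j-2)z^j/j!},\qquad B=\frac{(r-1)e^r+1}{e^r-r-1}.$$

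For $j\ge2$ we have $2(j-1)\le2^j-2$ and $5j(j-2)\le3(2^j-2)$. Comparing coefficients gives $A\le1/2$ and $zA\le3/5$. If $r\le2$, then $B\le(e^2+1)/(e^2-3)<2$, so $AB<1$.

Finally let $r>2$. Then $k(-r)=e^r-r-1>r^2$, which implies $B<r$. Suppose that $z\le3r/5$. Then $k(z)\le z^2/2\le0.18r^2$, and

$$\ln\frac{G(a+m)}{G(a)}=\int_a^{a+m}\frac{dt}{\sigma(t)}\le\frac m{\sigma_0}<1.6.$$

This gives $Q>e^{-1.6}/0.18>1$. So at a point where $Q=1$ we have $r<5z/3$, and $AB<\frac53zA\le1$. ∎

**3. Examples**

EXAMPLE 1. Consider a sample of size $n$ from $U(0,\theta)$, where $\theta\in[a,a+m]$ and $a>0$. Here $G(t)=t^n$, $\sigma(t)=t/n$ and $\gamma(t)=(n-1)/t$. The loss $e^{c(\theta-d)}-c(\theta-d)-1$, $c>0$, used in [3] equals $c^2k(d-\theta)$ with $\beta=-c$. Theorems 3 and 4 therefore solve the example of [3] for all $n$, $a$, $c$ and $m$.

The sufficient condition of [3] is $m<M_1$, where

$$n-n(n+1)cM_1+(c^2a^2-n)e^{-cM_1}=0.$$

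Since $1-e^{-x}\le x$, we have $M_1\le ca^2/n^2$. In contrast, for fixed $a$ and $c$ the exact threshold satisfies

$$nM/a\to m_0\approx0.913\qquad(n\to\infty),$$

where $m_0$ is the threshold for $G(t)=e^t$ and $\beta=0$.

To see this, substitute $\theta=a(1+x/n)$. This replaces $G$ by $(1+x/n)^n$ and $\beta$ by $-ca/n$, and makes $\sigma_0=1$. The function $Q$ and the map $z\mapsto m$ converge locally uniformly to those of the limiting problem. Since $Q-1$ changes sign exactly once, the thresholds converge.

Table 1 compares numerical solutions of (2.7) with the bounds tabulated in [3].

**Table 1.** The threshold $M$ and, in parentheses, the bound $M_1$, for $c=1$

| $a$ | $n=1$ | $n=5$ | $n=10$ |
|---|---|---|---|
| 1 | 1.346 (0.500) | 0.1955 (0.038) | 0.0944 (0.010) |
| 5 | 27.75 (2.048) | 1.198 (0.551) | 0.5175 (0.202) |

Passing to $\ln\theta$ gives $G(t)=e^{nt}$. Hence the theorems also cover the losses $(\ln d-\ln\theta)^2$ and $d/\theta-\ln(d/\theta)-1$ in this model.

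EXAMPLE 2. Consider a sample from a shifted exponential distribution with known scale, under the loss $(d-\theta)^2$. After an affine change of the parameter we may take $G(t)=e^t$ and $\Theta=[0,m]$. The two-point regime (cf. [1], [8]) is $m\le m_0$. For $m>m_0$ the solution can be written in elementary functions.

Let $V=2v^*$ be the minimax mean squared error. The estimator $T+1$ has constant risk $1$ and is strictly improved by projection onto $\Theta$, so $V<1$. Put $\varepsilon=\sqrt{1-V}$. Equations (2.3)–(2.5) give

$$2uu'=-(u-1)^2-\varepsilon^2,\qquad u_0:=u(0)=\sqrt{V+2\sqrt V},\qquad V=\frac{w^2(1-w)}{e^w-1-w}.$$

The last expression decreases from $2$ to $0$ on $(0,1)$, so it defines $w$ as a smooth function of $V$. Let

$$\Psi(u)=\ln[(u-1)^2+\varepsilon^2]+\frac2\varepsilon\arctan\frac{u-1}\varepsilon.$$

Then $u(t)$ is determined by $\Psi(u(t))=\Psi(u_0)-t$, and the minimax risk satisfies

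$$m=w+\Psi(u_0)-\Psi(w). \tag{3.1}$$

Equation (3.1) has only one root $V\in(0,1)$ with $u_0>w$. By Theorem 3, it is enough to check that every such root makes

$$2u(1+u')=V+2-(2-u)^2$$

positive for $w\le u\le u_0$. As $u_0<2$, we need only consider $u=w$. The claim is clear if $w\ge0.6$. Otherwise $0.6<V<1$ and $w>0.4$, so $(2-w)^2<2.56<V+2$.

By (2.6), the least favourable prior has atoms at $0$ and $m$ and no mass in $(m-w,m)$. The differential equation shows that $e^tNu\,[(u-1)^2+\varepsilon^2]$ is constant. Hence on $(0,m-w)$ the prior has a density proportional to

$$\frac{V+2-(2-u)^2}{u^3[(u-1)^2+\varepsilon^2]},\qquad u=u(\theta).$$

Finally let $m\to\infty$. By (3.1), $\varepsilon\to0$. Therefore $u_0=\sqrt3+O(\varepsilon^2)$ and $w=w_1+O(\varepsilon^2)$, where $w_1\approx0.4216$ is the value of $w$ at $V=1$. Expanding the arctangents gives $m=2\pi/\varepsilon-C_0+O(\varepsilon^2)$, where

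$$C_0=\frac2{\sqrt3-1}+\frac2{1-w_1}-w_1-2\ln\frac{\sqrt3-1}{1-w_1}\approx5.297.$$

Hence

$$V=1-\frac{4\pi^2}{(m+C_0)^2}+O(m^{-5}).$$

The leading correction $4\pi^2/m^2$ is the same as the one found by Bickel [2] for a normal mean in an interval of length $m$.
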